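# Limits of Wavefront Set Propagation in Learned Primal-Dual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Andrade-Loarca, Kutyniok, Öktem and Petersen estimate from above the wavefront set of the output of a continuum Learned Primal-Dual network. We prove worst-case limits on any sharpening of this estimate. Our setting is limited-angle tomography with bias-free networks that have several memory channels and whose channels are all functions.

On the sinogram of a fixed piecewise quadratic phantom, constant width and $4\log_2\log_2 n+O(1)$ iterations suffice to put singularities of every orientation into every pixel of a fixed region of the $n\times n$ grid. For oscillations of non-negligible amplitude, the order $\log\log n$ is optimal among networks of bounded width with bounded output and quasi-polynomially bounded weights and channels. This follows from an approximation theorem for networks applied to noise-free sinograms of semialgebraic images. Finally, when depth and width are part of the input, it is NEXP-hard to distinguish a zero output from one with unit jumps in every pixel of a fixed region, even with uniformly bounded weights and channel norms.

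**Keywords:** Limited-angle tomography, unrolled networks, wavefront set, semialgebraic geometry, computational complexity.

**Mathematics Subject Classification:** 35A18, 44A12, 68T07, 68Q17, 14P10.

## 1 Introduction

The canonical relation of the Radon transform locates the singularities of a sinogram in terms of those of the image. Learned reconstruction methods alternate this transform with nonlinear layers, and one would like a similar description for them.

Such a description is developed in [2] for the Learned Primal-Dual (LPD) network of Adler and Öktem [1]. Convolutions are read as differential operators, and the wavefront set is followed through the layers of the resulting continuum network. Where the effect of a ReLU or of a sum is undecided, the algorithms of [2, Section 4.3] keep all candidate orientations. The resulting superset is digitised and serves during training as an inexpensive substitute for the wavefront set of the output.

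The usefulness of such a rule depends on two questions. How large can the true wavefront set be? And how closely can a fast algorithm enclose it?

### 1.1 Main contributions

We fix an arbitrary limited angular range and consider the networks of Definition 2.1. Below, $N$ is the number of iterations, $W$ is the width, and $M$ bounds the weights and the $L^{3/2}$-norms of the channels.

**A doubly exponential example (Theorem 3.5).** On one fixed sinogram, a network of constant width with $N\le4\log_2\log_2n+C$ and $M\le\exp((\log n)^C)$ fills the digital wavefront set over a fixed region of the $n\times n$ grid. The invisible orientations are included, and the output oscillates between $0$ and $1$ in each of these pixels. Even an exact propagation rule must therefore mark everything there.

**An upper bound of the same type (Theorem 4.6).** Let the data be the noise-free sinogram of a semialgebraic image of complexity $K_0$ that is bounded by $M$. The training phantoms of [2] are semialgebraic. If the output is bounded by $1$, then its edge length at resolution $n$, defined in (2.1), is at most
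$$(W+K_0+\log(Mn))^{C^N}.$$
Thus $\log\log n$ is the correct order of depth for filling the grid with oscillations of fixed amplitude (Corollary 4.7). This bound does not count arbitrarily faint singularities.

**An unconditional computational lower bound (Theorem 5.2).** Given a network, it is NEXP-hard to decide whether its output is $0$ or a fixed indicator function whose digital wavefront set is full over a disc. Here the data, the grid, the finite set of admissible weights and $M$ are fixed, while $N$ and $W$ vary. Hence every polynomial-time method that encloses the wavefront set marks all cells over that disc for infinitely many networks with zero output.

### 1.2 Outline of the paper

Section 2 fixes the model. Section 3 shows that LPD networks perform straightedge constructions and derives the example. Section 4 proves the upper bound, and Section 5 proves the hardness result. Section 6 discusses the scope of the theorems. Appendix A lists the facts from real algebraic geometry that we use.

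### 1.3 Related work

#### 1.3.1 Singularities in tomography

For linear reconstruction, visible singularities and added streaks are described in [16, 8]. A nonlinear function of a sinogram can create streaks along lines tangent to two objects, which explains metal artefacts [15, 14]. This is the closest precedent for our joining operation, and it concerns a single nonlinear step. We know of no earlier bounds on the growth of the wavefront set with the depth of an LPD network, or on the cost of computing it.

#### 1.3.2 Depth and complexity

For ordinary ReLU networks of fixed width, the maximal number of linear pieces is singly exponential in the depth [13, 17]. Their verification problem is NP-complete [11], and hardness results for numerical tasks on such networks are given in [7]. Doubly exponential growth is known in real quantifier elimination [6] and for iterated point–line configurations [5]. Arithmetic by straightedge goes back to von Staudt. Our reduction starts from the circuits over sets of integers of McKenzie and Wagner [12].

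#### 1.3.3 Approximation of semialgebraic functions

Approximation of semialgebraic objects at a cost polynomial in $\log(1/\varepsilon)$ is an idea of Yomdin, see [19]. Parametrisations with polynomial dependence on the degree were obtained by Binyamini and Novikov [4]. Subsection 4.2 gives a direct proof of the variant that we need.

## 2 The continuum Learned Primal-Dual network

### 2.1 The limited-angle Radon transform

Fix $0<\Phi<\pi/2$ and put
$$\Omega=(-1,1)^2,\qquad I=(\tfrac\pi2-\Phi,\tfrac\pi2+\Phi),\qquad \Xi=(-2,2)\times I.$$
With $\omega=(\cos\theta,\sin\theta)$, and with functions on $\Omega$ extended by zero, let
$$Au(s,\theta)=\int_{\mathbb R}u(s\omega+t\omega^\perp)\,dt,\qquad A^*h(x)=\int_Ih(x\cdot\omega,\theta)\,d\theta .$$
Both operators are bounded between $L^p(\Omega)$ and $L^p(\Xi)$ for $1\le p\le\infty$. A line is *visible* if its slope has modulus less than $\tan\Phi$. Unless stated otherwise, $c,C>0$ depend only on $\Phi$ and may change from line to line.

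### 2.2 The network

A *filter* is an operator $\sum_{i,j=0}^2\beta_{ij}\partial_1^i\partial_2^j$ acting on distributions on $\Omega$ or $\Xi$. Its constant coefficients are its *weights*. A *layer* is a matrix of filters. With $\rho(t)=\max(t,0)$, a *block* is a composition $\mathcal W_4\circ\rho\circ\mathcal W_3\circ\rho\circ\mathcal W_2\circ\rho\circ\mathcal W_1$ of layers and ReLUs.

**Definition 2.1.** An *LPD network* with $N\ge1$ iterations is given by blocks $\Gamma_i,\Lambda_i$ and the recursion
$$h_i=h_{i-1}+\Gamma_i(h_{i-1},Af_{i-1},g),\qquad f_i=f_{i-1}+\Lambda_i(f_{i-1},A^*h_i),\qquad f_0=0,\ h_0=0.$$
Here $f_i$ and $h_i$ are vectors of channels on $\Omega$ and $\Xi$. The output $R(g)$ is the first channel of $f_N$. The *width* is the largest number of channels entering or leaving a layer.

For $M\ge2$, the network is *$M$-bounded on $g$* if all weights have modulus at most $M$ and all channels, including the hidden ones, are functions of $L^{3/2}$-norm at most $M$.

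**Remark 2.2.** This is the bias-free network of [2, Section 4.2] on bounded domains, with two conventions. First, the iterates may have several channels, as in [1], whereas the continuum definition in [2] is written with one. Second, all channels are functions, so we apply $\rho$ pointwise instead of using the damped extension to distributions from [2].

We use the identities $u=\rho(u)-\rho(-u)$ and $\min(u,v)=u-\rho(u-v)$ throughout. They allow a block to keep or overwrite a channel, and to evaluate three nested operations among $\rho$, $|\cdot|$, $\min$ and $\max$.

### 2.3 Digital wavefront sets and edge length

Divide $\Omega$ into $n\times n$ equal square pixels, and divide $\mathbb S^1$ into finitely many arcs. A *cell* is the product of a pixel and an arc. Following [2, Section 3.4], the *digital wavefront set* of $u$ consists of the cells that meet $\mathrm{WF}(u)$.

We say that $u$ *saturates* a pixel $P$ if for every $\xi\in\mathbb S^1$ there is $x\in P$ with $(x,\xi)\in\mathrm{WF}(u)$. All cells over $P$ then belong to the digital wavefront set, whatever the arcs.

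To take amplitudes into account, let $u_P$ be the mean of $u$ over $P$. The *edge length at resolution $n$* is
$$V_n(u)=n\sum_P\int_P|u-u_P|.\tag{2.1}$$
The Poincaré inequality gives $V_n(u)\le C\,\mathrm{TV}(u)$. If $|u|\le1$, then $V_n(u)\le 8n$.

**Lemma 2.3.** *Let $u\in L^1(\mathbb R^2)$ be real-valued with compact support. Suppose that the projection $s\mapsto\int_{x\cdot\xi=s}u$ fails to be smooth for a dense set of $\xi\in\mathbb S^1$. Then every direction occurs in $\mathrm{WF}(u)$.*

*Proof.* By [10, Proposition 8.1.3], the directions absent from $\mathrm{WF}(u)$ are those with a conic neighbourhood in which $\hat u$ decays rapidly. They form an open set. For each of them the projection is smooth, by conjugate symmetry and the Fourier slice theorem. Hence this set is empty. ∎

## 3 Straightedge constructions with the Learned Primal-Dual network

### 3.1 Overview of approach

Let $u,v\ge0$ be concentrated near two sets of points. Then $A^*\min(Au,Av)$ is concentrated near the visible lines that join the two sets. The minimum of two such functions is concentrated near the intersections of these lines. One iteration therefore performs a straightedge step for all choices of points at once. We use this to compute with sets of numbers, and in particular to square the size of a grid in three iterations.

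### 3.2 Coordinates from the data

Our phantom and its sinogram are
$$f^\star(x)=c^\star(1-x_2^2)\mathbf 1_{\{|x_1|<\eta\}}\quad(x\in\Omega),\qquad g^\star=Af^\star,$$
where $\eta=\frac12\min(1,\cot\Phi)$ and $c^\star$ is defined by $4\eta c^\star\int_I\cot^2\theta/\sin\theta\,d\theta=1$.

**Lemma 3.1.** *There are $\beta,\gamma>0$, a closed axis-parallel rectangle $U$ centred at $0$, and a network with rational weights that computes from $g^\star$ Lipschitz channels $w,y_0,y_1,y_2,\varphi$ on $\Omega$ such that:*

1. *$0\le w\le\frac12$, $w$ is $1$-Lipschitz with compact support in $\Omega$, and $w>0$ on $U$;*
2. *$y_0\ge0$, and on $\operatorname{supp}w$ we have*
$$y_0=1,\qquad y_1=x_1,\qquad y_2=\beta x_2,\qquad \varphi=\gamma-\tfrac12(x_1^2+\beta x_2^2).$$

*All channels of this network are bounded functions.*

*Proof.* Write a visible line as $x_2=b+ax_1$, with $a=-\cot\theta$ and $b=s/\sin\theta$. With $p(y)=\rho(1-y^2)$,
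$$g^\star=\frac{c^\star}{\sin\theta}\int_{-\eta}^\eta p(b+at)\,dt.$$
This function is Lipschitz. For $|b|\le\frac12$ it equals $2\eta c^\star(1-b^2-a^2\eta^2/3)/\sin\theta$. Substituting $b=x_2-ax_1$ and using the symmetry of $I$, we see that the Lipschitz function $\varphi=A^*g^\star$ has the stated form near $0$.

For $a\neq0$, the derivative $\partial_sg^\star$ is a nonzero multiple of $p(b+a\eta)-p(b-a\eta)$. It is continuous in $s$, vanishes at $b=0$, and is nonzero for $0<|b|\le1$. Every $x\in\overline\Omega\setminus\{0\}$ lies on an interval of visible lines with $0<|b|\le1$. Hence $d=A^*|\partial_sg^\star|$ is continuous on $\overline\Omega$ and vanishes only at $0$. It is Lipschitz near $0$. For small rational $\delta>0$, the function $w_\delta=\rho(\delta\varphi-d)$ is therefore Lipschitz, positive at $0$, and supported in any prescribed neighbourhood of $0$.

Let $z$ be a channel that is Lipschitz near $0$. For small $\delta$ and a large integer $k$, the channel $\max(-kw_\delta,\min(z,kw_\delta))$ is Lipschitz on $\Omega$ and equals $z$ near $0$. Apply this to $-\partial_1\varphi$ and $-\partial_2\varphi$ to get $y_1$ and $y_2$, and then to $\rho(\partial_1y_1)$ to get $y_0$. Finally, let $w$ be a small rational multiple of $w_\delta$ with $\delta$ smaller still, and choose $U\subset\{w>0\}$. ∎

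We call points and affine functions *rational* if they are rational in the coordinates $(x_1,\beta x_2)$. Rational affine functions are now available on $\operatorname{supp}w$.

We can also *localise*. Suppose that the restriction of a channel $z$ to $\operatorname{supp}w$ is bounded, nonnegative and zero outside $U$. Then, for a large integer $k$, the channel $\min(\rho(z),kw)$ is this restriction extended by zero.

### 3.3 Joining points and intersecting lines

**Definition 3.2.** A function $u$ *draws* a set $S$ with *tolerance* $\varepsilon$ and *floor* $\mu\in(0,1]$ if it is nonnegative, $1$-Lipschitz and supported in $\operatorname{supp}w$, satisfies $u\ge\mu$ on $S$, and vanishes outside the $\varepsilon$-neighbourhood of $S$.

In particular, only $u=0$ draws the empty set.

Let $u,v\ge0$ be $1$-Lipschitz and supported in $\operatorname{supp}w$. Then $\min(Au,Av)$ and its back-projection are $C$-Lipschitz. Fix a rational $\kappa>0$ with $2\kappa|I|\le\cos\Phi$, so small that
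$$J(u,v)=\kappa A^*\min(Au,Av)$$
is always $1$-Lipschitz. This operation has two properties.

**(J1)** If $J(u,v)(x)>0$, then some visible line through $x$ meets both $\{u>0\}$ and $\{v>0\}$.

**(J2)** If a visible line through $x$ meets both $\{u\ge\mu\}$ and $\{v\ge\mu\}$, where $\mu\le1$, then $J(u,v)(x)\ge c\mu^4$.

The first is immediate. For the second, the Lipschitz bound gives $Au,Av\ge\mu^2$ on that line. So $\min(Au,Av)\ge\mu^2/2$ on the lines through $x$ in an angular interval of length $c\mu^2$.

**Lemma 3.3.** *Let $\mathcal Q$ be a compact set of quadruples $(p_1,\dots,p_4)$ of interior points of $U$ with $p_1\ne p_2$ and $p_3\ne p_4$. Suppose that the lines $p_1p_2$ and $p_3p_4$ are visible and distinct, and that they meet at an interior point $Z(p_1,\dots,p_4)$ of $U$.*

*Let $u_i$ draw $S_i$ with tolerance $\varepsilon\le c$ and floor $\mu$, where $S_1\times\dots\times S_4\subset\mathcal Q$. Then*
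$$\min\bigl(J(u_1,u_2),J(u_3,u_4)\bigr)$$
*draws $Z(S_1\times\dots\times S_4)$ with tolerance $C\varepsilon$ and floor $c\mu^4$. It is computed in one iteration. The constants may depend on $\mathcal Q$.*

*Proof.* The floor follows from (J2). The hypotheses persist on a neighbourhood of $\mathcal Q$, where $Z$ is smooth. If the minimum is positive at $x$, then (J1) gives $x=Z(p_1',\dots,p_4')$ with each $p_i'$ within $\varepsilon$ of a point $p_i\in S_i$. Thus $|x-Z(p_1,\dots,p_4)|\le C\varepsilon$, and in particular $x\in U$. The computation needs only one level of minima in each of the two blocks. ∎

### 3.4 Circuits over sets

For $F_1,F_2,F_3\subset[0,1]$ put
$$\operatorname{mix}(F_1,F_2,F_3)=\{(1-a)b+ab':a\in F_1,\ b\in F_2,\ b'\in F_3\}.$$
A *circuit* has the inputs $\{0\},\{\frac12\},\{1\},[0,1]$ and the gates $\operatorname{mix},\cup,\cap$. The arguments of $\cap$ must not depend on the input $[0,1]$. The circuit has *depth* $m$ and *width* $B$ if it is arranged in $m$ levels of at most $B$ gates, each reading inputs or gates of the preceding level.

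We next choose a chart in which all lines that we need are visible. For small rationals $r,\delta>0$, let $\Psi$ be the projective map sending $(X,Y)$ to the point $x$ with
$$(x_1,\beta x_2)=r\,\frac{(2X+Y,\ \delta X)}{1+2X+Y}.$$
Put $G=\Psi([0,1]^2)$ and $\sigma(a)=\Psi(a,a)$. Let $p_h$ and $p_v$ be the images of the horizontal and vertical points at infinity. In the same coordinates they are $r(1,\delta/2)$ and $r(1,0)$. For small $r$, the quadrilateral $G$ and the points $p_h,p_v$ lie in the interior of $U$.

Consider the lines that meet $[0,1]^2$ and are vertical or have slope in $[-1,1]$. They form a compact family, and none has direction $(1,-2)$. Since $\Psi$ sends that direction to the vertical point at infinity, their images have slopes $O(\delta)$. Fix $\delta$ so that all these images are visible.

**Proposition 3.4.** *Let a circuit of depth $m\ge C$ and width $B$ compute $F$. Then there is a network with at most $4m+C$ iterations and width at most $CB$ whose output on $g^\star$ draws $\Psi(F\times F)$ with tolerance $2^{-2^{m+1}}$ and floor $\exp(-C^m)$.*

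*This network is $C$-bounded on $g^\star$, has its weights in a fixed finite subset of $\mathbb Q$, and is computable from the circuit in polynomial time.*

*Proof.* We begin with the network of Lemma 3.1.

*Step 1: a small positive function.* Define
$$t_0=w,\qquad b_k=\tfrac12\min\bigl(w,\rho(t_k-|y_1|)\bigr),\qquad t_{k+1}=J(b_k,b_k).$$
Passing from $b_k$ to $t_{k+1}$ and $b_{k+1}$ takes one iteration. The function $b_k$ is at most $\|t_k\|_\infty$ and is supported in a vertical strip of half-width $\|t_k\|_\infty$. A visible line meets this strip in length at most $2\|t_k\|_\infty/\cos\Phi$. By the choice of $\kappa$, we get $\|t_{k+1}\|_\infty\le\|t_k\|_\infty^2$.

Let $\mu_k=\min_U\min(w,t_k)$. For $x\in U$, apply (J2) to the horizontal line through $x$ and $(0,x_2)$. This gives $\mu_{k+1}\ge c\mu_k^4$. Hence
$$\|t_k\|_\infty\le2^{-2^k},\qquad\mu_k\ge\exp(-C4^k).$$

*Step 2: the inputs.* Let $S$ be one of the points $p_h,p_v,\sigma(0),\sigma(\frac12),\sigma(1)$ or the segment $\sigma([0,1])$. A suitable maximum $d_S$ of five rational affine functions is $1$-Lipschitz, vanishes on $S$, and satisfies $d_S\ge c\operatorname{dist}(\cdot,S)$. Take $k=m+2$. Then $\frac12\min(w,\rho(t_k-d_S))$ draws $S$ with tolerance $C2^{-2^{m+2}}$ and floor $\mu_k/2$.

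*Step 3: the gates.* We store the value $E$ of a gate as a channel that draws $\sigma(E)$. For $a,b,b'\in[0,1]$ we have
$$\begin{aligned}
Z(\sigma(a),p_v,\sigma(b),p_h)&=\Psi(a,b),\\
Z(\Psi(0,b),\Psi(1,b'),\sigma(a),p_v)&=\Psi(a,(1-a)b+ab'),\\
Z(\Psi(a,b),p_h,\sigma(0),\sigma(1))&=\sigma(b).
\end{aligned}$$
By the choice of $\Psi$, these quadruples form a compact set as in Lemma 3.3. The first identity produces $\Psi(\{0\}\times F_2)$ and $\Psi(\{1\}\times F_3)$. The second and third then produce $\sigma(\operatorname{mix}(F_1,F_2,F_3))$. So a mix gate takes three iterations.

A union is drawn by the maximum of two channels, and we use the minimum for an intersection. To justify the latter, note by induction that a value at level $j$ which does not depend on $[0,1]$ lies in $2^{-2^j}\mathbb Z$. Distinct points entering an intersection are therefore at least $c2^{-2^m}$ apart. Throughout the computation the tolerance is at most
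$$C^{m}2^{-2^{m+2}}\le2^{-2^{m+1}},$$
which is less than half of that distance for large $m$. So the minimum draws the intersection with unchanged tolerance and floor.

One more use of the first identity turns $\sigma(F)$ into $\Psi(F\times F)$. The gates of a level run in parallel, so the total number of iterations is at most $(m+2)+3m+C$. The floor undergoes $O(m)$ steps $\mu\mapsto c\mu^4$. Every step uses fixed rational weights and uniformly bounded channels. ∎

### 3.5 Filling the digital wavefront set

**Theorem 3.5.** *Let $m\ge C$ and $K=2^{2^m}$. There is a network of width at most $C$ with at most $4m+C$ iterations that is $\exp(C^m)$-bounded on $g^\star$ and has the following properties.*

1. *All weights but one lie in a fixed finite set, and $0\le R(g^\star)\le1$.*
2. *The singular support of $R(g^\star)$ has at least $K^2$ connected components.*
3. *For $C\le n\le cK$, the output saturates every pixel contained in $G$, and $V_n(R(g^\star))\ge cn$.*

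*Proof.* For $k\ge2$ let $E_k=\{0,\frac1k,\dots,1\}$. Then
$$\operatorname{mix}(E_k,E_k,E_k)=E_{k^2}.$$
The inclusion from left to right is clear. Conversely, the choice $a=1/k$ gives the numbers $((k-1)i+j)/k^2$ with $0\le i,j\le k$, and these exhaust $E_{k^2}$.

Moreover, $\operatorname{mix}(\{a\},\{0\},\{a'\})=\{aa'\}$. Hence a circuit of bounded width and depth $m+4$ computes
$$F=\operatorname{mix}\bigl(\{\tfrac1{2K}\},E_K,[0,1]\bigr).$$
This set consists of $K+1$ equally spaced intervals of length $1/(2K)$, with gaps of at least $1/(4K)$.

Let $v$ be the channel from Proposition 3.4, and let $\mu$ be its floor. Its tolerance is $K^{-32}$. So $v=\sum_\nu v_\nu$ is a sum of $(K+1)^2$ functions with disjoint compact supports, one around each component of $\Psi(F\times F)$. For a number $t\in(\mu/3,\mu/2)$ to be chosen, we output
$$z=\min\bigl(y_0,\rho(v/t-y_0)\bigr)=\sum_\nu z_\nu,\qquad z_\nu=\min\bigl(1,\rho(v_\nu/t-1)\bigr).$$
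Then $z=1$ on $\Psi(F\times F)$. The only new weight outside a fixed finite set is $1/t\le\exp(C^m)$. This proves assertion 1 and the bound on the network.

Fix a countable dense set of directions $\xi$. For each $\xi$ and $\nu$, the function
$$H(s)=\sup\{v_\nu(x):x\cdot\xi\ge s\}$$
is Lipschitz and non-increasing. It therefore maps the set where $H'$ is zero or undefined to a null set. Choose $t$ outside all these null sets.

Let $H(s_0)=t$, so that $H'(s_0)<0$. The projection of $z_\nu$ in the direction $\xi$ vanishes on $[s_0,\infty)$. For every small $\varepsilon>0$ there is a point $x$ with
$$s_0-\varepsilon\le x\cdot\xi<s_0,\qquad v_\nu(x)\ge t+\tfrac12|H'(s_0)|\varepsilon.$$
Since $v_\nu$ is Lipschitz, the projection at $x\cdot\xi$ is at least $c'\varepsilon^2$, with $c'>0$ independent of $\varepsilon$. A smooth function vanishing on $[s_0,\infty)$ would be $O(\varepsilon^3)$ there. By Lemma 2.3, every direction occurs in each $\mathrm{WF}(z_\nu)$. This gives assertion 2.

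Finally, $\Psi$ is bi-Lipschitz near $[0,1]^2$. If $n\le cK$, then each pixel $P\subset G$ contains the entire support of some $z_\nu$, so it is saturated. Also, $z=1$ on a fixed fraction of $P$ and $z=0$ on a fixed fraction of $P$. Thus $\int_P|z-z_P|\ge c|P|$. For $n\ge C$ these pixels have total area at least $c$, which proves assertion 3. ∎

## 4 An upper bound for bounded networks

### 4.1 Overview of approach

Line integrals of semialgebraic functions need not be semialgebraic, so we follow approximations of the channels through the network.

On a rectangle, let $\mathcal P(K)$ be the class of functions $q$ with the following property: for some nonzero polynomial $Q$ of degree at most $K$, the function $q$ is a polynomial of degree at most $K$ on each component of the complement of $\{Q=0\}$. We call $\{Q=0\}$ the *curve* of $q$ and set $q=0$ on it.

A sum of $k$ members of $\mathcal P(K)$ lies in $\mathcal P(kK)$. Write $[q]_T=\max(-T,\min(q,T))$. By (A2) in Appendix A, the functions $\rho(q)$ and $[q]_T$ lie in $\mathcal P(CK^3)$. By (A1) and (A2), $q$ is semialgebraic of complexity at most $K^C$.

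We show that each operation of the network increases the cost of approximation only polynomially. The delicate case is a filter, which is not continuous on $L^1$. In this section $K,L\ge2$.

### 4.2 Semialgebraic functions and their integrals

**Lemma 4.1.** *Let $\psi$ be holomorphic in the unit disc, with $|\psi|\le1$ on $(-1,1)$. Suppose that $P(z,\psi(z))=0$ for a nonzero polynomial $P$ of degree at most $K$. Then $|\psi(z)|\le\exp(CK^4)$ for $|z|\le\frac12$.*

*Proof.* Write $P(z,y)=\sum_ja_j(z)y^j$. Choose $r\in[\frac12,\frac34]$ at distance at least $cK^{-2}$ from the moduli of all zeros of the nonzero $a_j$. Factorising these polynomials gives $\log|a_j(z)|=\log|a_j(r)|+O(K^2)$ on the circle $|z|=r$.

At a point of this circle with $\psi(z)\ne0$, the largest term of $\sum_ja_j\psi^j=0$ is at most $K$ times another term in modulus. So, for some $i\ne j$,
$$\log|\psi(z)|=\frac1{i-j}\log\Bigl|\frac{a_j(r)}{a_i(r)}\Bigr|+O(K^2).$$
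The finite values of $\log|\psi|$ on the circle thus lie in a set of measure $O(K^4)$. Since $|\psi(r)|\le1$, continuity gives $\log|\psi|\le CK^4$ on the circle. The maximum principle finishes the proof. ∎

**Lemma 4.2.** *There are $H\le(KL)^C$, at most $H$ nodes $t_j\in(0,1)$, and functions $\ell_j$ on $\mathbb R$ with the following properties.*

1. *Each $\ell_j$ is a polynomial on an interval with endpoints in $(0,1)$ and is zero elsewhere. Its degree, supremum norm and total variation are at most $H$.*
2. *Let $\psi$ be holomorphic in the strip $0<\operatorname{Re}z<1$, bounded by $1$ on $(0,1)$, and algebraic of degree at most $K$ as in Lemma 4.1. Then*
$$\int_0^1\Bigl|\psi-\sum_j\psi(t_j)\ell_j\Bigr|\le e^{-L}.$$

*Proof.* Omit intervals of length $e^{-L}/4$ at both ends of $[0,1]$. Divide the rest into $O(L)$ intervals $T$, each of length at most one tenth of its distance from $\{0,1\}$.

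By Lemma 4.1, $|\psi|\le\exp(CK^4)$ on the disc of radius $5|T|$ about the midpoint of $T$. The Taylor polynomial of degree $d$ therefore has error at most $\exp(CK^4)10^{-d}$ on $T$. Interpolation at the Chebyshev nodes of $T$ loses a factor of at most $Cd$. Take $d$ of order $K^4+L$ with a large constant, and let the $\ell_j$ be the Lagrange basis polynomials on the intervals $T$. They are bounded by $Cd$ and have variation at most $Cd^2$. ∎

**Lemma 4.3.** *Let $d\in\{0,1,2\}$, and let $F\colon[0,1]^d\times[0,1]\to[-1,1]$ be semialgebraic of complexity at most $K$. There is a sum $\tilde F$ of at most $(KL)^C$ terms*
$$\alpha(x)\,\ell\Bigl(\frac{t-a(x)}{b(x)-a(x)}\Bigr)\tag{4.1}$$
*such that $\int_0^1|F-\tilde F|\,dt\le e^{-L}$ for almost every $x$. Here $0\le a<b\le1$ and $|\alpha|\le1$ are semialgebraic of complexity at most $K^C$, and $\ell$ is as in Lemma 4.2(1) with $H\le(KL)^C$.*

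*Proof.* The graph of $F$ has empty interior, so it lies in the zero set of the product of its nonzero defining polynomials. Let $P(x,t,y)$ be the square-free part of this product. It has degree at most $K^2$ and positive degree in $y$. The resultant $\Delta(x,t)$ of $P$ and $\partial_yP$ with respect to $y$ is nonzero. Discard the null set of $x$ for which $\Delta(x,\cdot)\equiv0$.

Cut $[0,1]$ at the discontinuities of $F(x,\cdot)$ and at the real parts of the complex roots of $\Delta(x,\cdot)$. By (A1), the $x$-space splits into at most $K^C$ sets, on each of which the ordered cut points are at most $K^C$ functions of complexity at most $K^C$.

Let $a<b$ be consecutive cut points, counting $0$ and $1$. Over the simply connected strip $a<\operatorname{Re}t<b$, the polynomial $P(x,t,\cdot)$ has constant degree and simple roots. These roots form holomorphic branches, and the continuous function $F(x,\cdot)$ follows one of them on $(a,b)$. Rescale and apply Lemma 4.2. This gives terms (4.1) with $\alpha=F(x,a+t_j(b-a))$. Outside the set of $x$ in question, put $\alpha=0$, $a=0$ and $b=1$. ∎

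**Proposition 4.4.** *Let $F$ be semialgebraic of complexity at most $K$, with $|F|\le1$. In each of the following cases, $u$ lies within $e^{-L}$ in $L^1([0,1]^2)$ of a member of $\mathcal P((KL)^C)$:*

1. *$F$ is defined on $[0,1]^2$ and $u=F$;*
2. *$F$ is defined on $[0,1]^2\times[0,1]$ and $u=\int_0^1F(\cdot,t)\,dt$.*

*Proof.* In case 1, apply Lemma 4.3 with $d=1$ and with $2L$ in place of $L$. It suffices to approximate each term (4.1) with error $CHe^{-L'}$, where $L'$ is a sufficiently large fixed power of $KL$.

Where $b-a<e^{-L'}$, replace $\alpha$ by $0$ and put $\lambda=1$. This costs at most $He^{-L'}$. Elsewhere put $\lambda=1/(b-a)$. Apply Lemma 4.3 with $d=0$ and accuracy $e^{-2L'}$ to the functions $\alpha$, $a$ and $e^{-L'}\lambda$. We obtain piecewise polynomials $\tilde\alpha,\tilde a,\tilde\lambda$ in one variable, within $e^{-L'}$ of $\alpha,a,\lambda$ in $L^1$. Their degrees and numbers of pieces are at most $(KL)^C$. The function
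$$\tilde\alpha(x)\,\ell\bigl(\tilde\lambda(x)(t-\tilde a(x))\bigr)$$
belongs to $\mathcal P((KL)^C)$. Its curve consists of the vertical lines through the breakpoints and the curves on which the argument of $\ell$ is an endpoint of its interval.

To bound the error, fix $x$ and put $\delta=|a-\tilde a|+|\lambda-\tilde\lambda|$. If $\delta\le1$, the arguments $\lambda(t-a)$ and $\tilde\lambda(t-\tilde a)$ differ by at most $2\lambda\delta$. The two values of $\ell$ then differ by at most its variation within distance $2\lambda\delta$ of $\lambda(t-a)$, and the integral of this variation in $t$ is at most $4H\delta$. If $\delta>1$, the same bound follows from $|\ell|\le H$. The error on the fibre is thus at most $H|\alpha-\tilde\alpha|+4H\delta$. Integration in $x$ proves case 1.

In case 2, use Lemma 4.3 with $d=2$. The integral of (4.1) in $t$ is $\alpha(b-a)\int\ell$. Apply case 1 to each $\alpha(b-a)$, with $L$ replaced by a large fixed power of $KL$, and add the results. ∎

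### 4.3 Propagation through the layers

Consider a network of width $W$ that is $M$-bounded on its data. On $\Xi$ we replace $\theta$ by $\tau=\tan(\theta/2)$, which changes norms only by constant factors. Then $\omega$ and $d\theta/d\tau$ are rational in $\tau$. Since $\partial_\theta=\frac12(1+\tau^2)\partial_\tau$, a filter becomes an operator of order at most $4$ with polynomial coefficients of bounded degree and of size at most $CM$.

Fix a number $L_0$. We say that a channel $u$ has *exponent* $a\ge1$ if for every $L\ge L_0$ there is $q\in\mathcal P(L^a)$ with $\|u-q\|_1\le e^{-L}$.

**Proposition 4.5.** *There is $C_0$, depending only on $\Phi$, with the following property. Let $L_0\ge\max(C_0,W,\log M,a)$. Suppose that a channel $v$ arises from channels of exponent $a$ by a residual sum, by $\rho$, by $A$ or $A^*$, or by a layer. Then $v$ has exponent $C_0a$.*

*Proof.* Sums and $\rho$ are Lipschitz on $L^1$, so they are covered by Subsection 4.1. Fix $L\ge L_0$ and put $T=e^{8L}$. Since $M\le e^L$, every channel $u$ satisfies
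$$\|u-[u]_T\|_1\le T^{-1/2}\|u\|_{3/2}^{3/2}\le Ce^{-5L/2}.\tag{4.2}$$

*The operators $A$ and $A^*$.* Let $v=Au$ or $v=A^*u$. Choose $q\in\mathcal P(L^{2a})$ within $e^{-L^2}$ of $u$. By (4.2), $\|u-[q]_T\|_1\le Ce^{-5L/2}$, and both operators are bounded on $L^1$. In our coordinates, $A[q]_T$ and $A^*[q]_T$ are integrals over a fixed interval of semialgebraic functions of three variables. These have complexity at most $L^{Ca}$ and modulus at most $CT$. Rescale and apply Proposition 4.4(2) with $L^2$ in place of $L$.

*A layer.* Let $v=\sum_{i\le W}D_iu_i$ in the sense of distributions. For each integer $k\ge k_0=\lceil L^2\rceil$ put
$$h=e^{-k},\qquad r=h^{1/20},\qquad K=(10k)^a.$$
Choose $q_i\in\mathcal P(K)$ with $\|u_i-q_i\|_1\le h^{10}$. Let $z_k=\sum_iD_iq_i\in\mathcal P(CWK)$, where the derivatives are taken piece by piece. Let $E_k$ be the set of points within distance $r$ of the boundary or of the curve of some $q_i$.

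Since $a,W,\log M\le\sqrt k$, any fixed power of $WMK$ is at most $\exp(C\sqrt k\log k)$. For $C_0$ large, (A2) therefore gives $|E_k|\le e^{-k/40}$.

Let $x\notin E_k$. On the disc of radius $r$ about $x$, each $q_i$ is a single polynomial, and its $L^1$-norm is at most $CM$. By (A3), $|\nabla z_k|\le CWM^2K^Cr^{-7}$ on the concentric disc of radius $r/2$.

Let $j_\varepsilon$ be a standard mollifier of radius $\varepsilon\in\{h,h/e\}$. Moving the derivatives onto the mollifier gives
$$|v*j_\varepsilon(x)-z_k*j_\varepsilon(x)|\le CWMh^{-6}h^{10}.$$
The gradient bound gives
$$|z_k*j_\varepsilon(x)-z_k(x)|\le CWM^2K^Ch^{13/20}.$$
Consequently, outside $E_k$, both $v*j_{e^{-k}}$ and $v*j_{e^{-k-1}}$ are within $e^{-k/2}$ of $z_k$.

Because $v$ is an integrable function, $v*j_\varepsilon\to v$ almost everywhere. Telescoping over $k\ge k_0$ yields $|v-z_{k_0}|\le Ce^{-k_0/2}$ almost everywhere outside $\bigcup_{k\ge k_0}E_k$. This union has measure at most $Ce^{-k_0/40}$. With (4.2),
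$$\|v-[z_{k_0}]_T\|_1\le Ce^{-5L/2}+Ce^{-L^2/2}+CTe^{-L^2/40}\le e^{-L}.$$
Finally, $[z_{k_0}]_T\in\mathcal P(L^{Ca})$. ∎

**Theorem 4.6.** *Let $f\colon\Omega\to[-M,M]$ be semialgebraic of complexity at most $K_0$. Let a network with $N$ iterations and width $W$ be $M$-bounded on $g=Af$. Then, for $0<\varepsilon\le1$, the output $R(g)$ lies within $\varepsilon$ in $L^1(\Omega)$ of a member of $\mathcal P(K)$, where*
$$K=\bigl(W+K_0+\log(M/\varepsilon)\bigr)^{C^N}.$$
*If moreover $|R(g)|\le1$, then for every $n\ge1$,*
$$V_n(R(g))\le\bigl(W+K_0+\log(Mn)\bigr)^{C^N}.$$

*Proof.* Enlarging $C_0$ if necessary, Proposition 4.4(2) shows that $g$ has exponent $C_0$ whenever $L_0\ge\max(C_0,K_0,\log M)$. An iteration consists of $18$ successive operations of the kinds in Proposition 4.5. Put
$$a=C_0^{18N+1},\qquad L_0=a+W+K_0+\log M.$$
By induction, every channel has exponent $a$. Taking $L=L_0+\log(1/\varepsilon)$ proves the first claim, since $a\log a\le C^N$.

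For the second claim, take $\varepsilon=1/n$ and truncate the approximant at height $1$. We get $q\in\mathcal P(K')$ with $K'\le CK^3$, $|q|\le1$ and $\|R(g)-q\|_1\le1/n$. On almost every axis-parallel line, $q$ has at most $K'+1$ polynomial pieces, each with at most $K'$ intervals of monotonicity. Hence $\mathrm{TV}(q)\le CK'^2$, and
$$V_n(R(g))\le2+V_n(q)\le CK^6.\qquad∎$$

**Corollary 4.7.** *Fix a sufficiently large $C_1$. Consider the networks of width at most $C_1$ that are $\exp((\log n)^{C_1})$-bounded on $g^\star$ and satisfy $|R(g^\star)|\le1$. For large $n$, the least number $N(n)$ of iterations with which such a network attains $V_n(R(g^\star))\ge cn$ satisfies*
$$c\log\log n\le N(n)\le4\log_2\log_2n+C.$$
*The same bounds hold with $\sqrt n$ in place of $cn$.*

*Proof.* For the upper bound, apply Theorem 3.5 with the least $m$ such that $n\le c2^{2^m}$. For the lower bound, Theorem 4.6 gives $\frac12\log n\le C^N(C_1+1)\log\log n$ for large $n$. ∎

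## 5 The cost of computing the digital wavefront set

The functions of Proposition 3.4 are extremely small. To obtain hardness at unit contrast with bounded weights, we first build an amplifier. It rests on the fact that a curved strip of thickness $\mu$ has chords of length about $\sqrt\mu$.

### 5.1 Amplification by curvature

The line through $\sigma(0)=0$ and $\sigma(1)$ is visible. Fix disjoint closed discs $D,D'\subset U$ centred at these two points, so small that every line meeting both is visible. If $b\ge0$ is supported in $D'$ and $\mu=\int b$, then polar coordinates give
$$A^*Ab(x)=\int\frac{b(y)}{|x-y|}\,dy\qquad(x\in D).$$
Therefore
$$A^*Ab\ge c\mu\ \text{ on }D,\qquad\|A^*Ab\|_{C^2(D)}\le C\mu.\tag{5.1}$$

**Lemma 5.1.** *After Lemma 3.1, a fixed network with rational weights computes a Lipschitz channel $w'\ge0$ that is supported in $D'$ and positive at $\sigma(1)$, and for which the following holds.*

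*A fixed sequence of iterations with rational weights maps every channel $b$ with $0\le b\le w'$ to a channel $b'$ with*
$$0\le b'\le w',\qquad\int b'\ge c\Bigl(\int b\Bigr)^{1/2}.$$
*It maps $0$ to $0$, and all the channels it creates have $L^{3/2}$-norm at most $C$.*

*Proof.* On $\operatorname{supp}w$, let $\psi=\varphi-\gamma'$, where the rational number $\gamma'<\gamma$ is so close to $\gamma$ that the ellipse $\{\psi\ge0\}$ lies in the interior of $D$. By localisation, its positive part $\psi_+$, extended by zero, is available as a channel.

Let $w'$ be a small rational pyramid centred at $\sigma(1)$, again localised. Put $\mu=\int b$ and $\nu=A^*Ab\ge0$. If $w'$ is small enough, then $\mu\le1$ and (5.1) shows that $\psi-\nu$ is uniformly strictly concave on $D$, with $(\psi-\nu)(0)\ge\psi(0)/2$. Define
$$z=\min(\psi_+,\nu)=\psi_+-(\psi-\nu)_+,\qquad h=\partial_s^2Az,\qquad b'=\min(w',A^*|h|).$$
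If $b=0$, then $b'=0$.

*The norm of $h$.* Let $\phi$ be $\psi$ or $\psi-\nu$, and let $E=\{\phi>0\}\cap D$. For a line $\ell$ meeting $E$, let $\delta$ be its distance from the nearer parallel tangent of $E$. The function $\partial_sA\phi_+=\int_{\ell\cap E}\partial_\omega\phi$ is continuous across the tangents. Between them,
$$\partial_s^2A\phi_+=\int_{\ell\cap E}\partial_\omega^2\phi+\sum_{\ell\cap\partial E}\frac{(\partial_\omega\phi)^2}{|\partial_{\omega^\perp}\phi|}.$$
The maximum of $\phi$ on the chord is a concave function of $s$ that vanishes at the tangents and whose largest value is at least $\psi(0)/2$. It is therefore at least $c\delta$. Uniform concavity along the chord then gives $|\partial_{\omega^\perp}\phi|\ge c\sqrt\delta$ at both endpoints. So $\partial_s^2A\phi_+$ is a function bounded by $C\delta^{-1/2}$, and $\|h\|_{3/2}\le C$. The bounds for the remaining channels follow.

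*The gain.* For the quadratic $\psi$ we have
$$A\psi_+=\alpha(\theta)\bigl(r(\theta)^2-s^2\bigr)_+^{3/2},$$
with $\alpha$ and $r$ smooth and positive on $\overline I$. Put $\delta=r(\theta)-|s|$. On the chords with $0<\delta<c\mu$, where $c$ is small, (5.1) gives $\psi\le C\delta\le\nu$. On these lines $z=\psi_+$, and so
$$h\ge c\delta^{-1/2}\ge c\mu^{-1/2}.$$

Let $x\in D'$. All lines through $x$ that meet the ellipse are visible. Along this pencil, $\delta$ is a $C$-Lipschitz function of $\theta$ that ranges from $0$ to at least $\min r$. The angles with $0<\delta<c\mu$ therefore have measure at least $c\mu$. It follows that $A^*|h|\ge c\sqrt\mu$ on $D'$, and
$$\int b'\ge\sqrt\mu\int\min(w',c).\qquad∎$$

### 5.2 The reduction

An *integer circuit* has singletons of natural numbers, written in binary, as inputs. Its gates are union, intersection, elementwise sum and elementwise product. McKenzie and Wagner [12] proved that it is NEXP-complete to decide whether a given number belongs to the set computed by a given integer circuit.

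Fix $n$ so large that $D$ contains a pixel. In the interior of each pixel contained in $D$, choose a rhombus $\{|y_1-a_1|+|y_2-a_2|\le r\}$ with rational $a_1,a_2,r$. Let $\chi$ be the indicator function of their union. Every projection of a rhombus is nonzero, piecewise linear and compactly supported. By Lemma 2.3, $\chi$ saturates every pixel contained in $D$.

**Theorem 5.2.** *There are a finite set $\Theta\subset\mathbb Q$ and a constant $M$, depending only on $\Phi$ and $n$, for which the following promise problem is NEXP-hard under polynomial-time many-one reductions.*

*The input is a network with weights in $\Theta$ that is $M$-bounded on $g^\star$ and satisfies $R(g^\star)\in\{0,\chi\}$. The task is to decide which of the two outputs occurs.*

*Proof.* Take an integer circuit and a number $k$. Binary constants can be built from $\{0\}$ and $\{1\}$ by sums, so we may assume that these are the only inputs. Intersect the output with $\{k\}$. The question is now whether the output is nonempty.

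We convert this into a circuit in the sense of Subsection 3.4. Products and half-sums of sets are given by $\operatorname{mix}(F,\{0\},F')$ and $\operatorname{mix}(\{\frac12\},F,F')$. We represent each set $S$ of integers by two gates, with values $\lambda S\subset[0,1]$ and $\{\lambda\}$, for some $\lambda\in(0,1]$. The inputs have $\lambda=1$. Suppose that $S$ and $S'$ have scales $\lambda$ and $\lambda'$.

- For their product, multiply the representing sets. The new scale is $\lambda\lambda'$.
- For their union or intersection, first multiply $\lambda S$ by $\{\lambda'\}$ and $\lambda'S'$ by $\{\lambda\}$, and then apply the gate. The new scale is $\lambda\lambda'$.
- For their sum, rescale in the same way and take the half-sum. The new scale is $\lambda\lambda'/2$.

Let $E$ represent the output, and append the gate $F=\operatorname{mix}(\{0\},\{1\},E)$. Then $F=\{1\}$ for a positive instance and $F=\emptyset$ otherwise. After arranging the circuit in levels, its depth $m$ and its width are polynomial in the size of the instance.

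Let $v$ be the channel from Proposition 3.4, and put $b_0=\min(w',v)$. For a negative instance, $b_0=0$. For a positive instance, $v$ is $1$-Lipschitz and $v(\sigma(1))\ge\exp(-C^m)$, so $\int b_0\ge\exp(-C^m)$ with a larger $C$. Applying Lemma 5.1 $i$ times gives
$$\int b_i\ge c^2\exp(-C^m2^{-i}).$$
For some $i=O(m)$, (5.1) therefore gives $A^*Ab_i\ge c$ on $D$ in the positive case. In the negative case, $A^*Ab_i=0$.

Let $q$ be the sum of the localised pyramids $\rho(r-|y_1-a_1|-|y_2-a_2|)$ over the chosen rhombi. Then $\chi=|\partial_1q|$, so a fixed network computes $\chi$. For a large integer $C$, we output
$$\min(\chi,\,CA^*Ab_i).$$
This equals $\chi$ in the positive case and $0$ in the negative case. Every part of the network uses fixed rational weights and has uniformly bounded channel norms. The whole network is written down in polynomial time. ∎

**Corollary 5.3.** *Suppose that a deterministic algorithm takes a network as in Theorem 5.2, of description length $s$, and returns a superset of the digital wavefront set of $R(g^\star)$ in time $2^{s^{o(1)}}$. Then, for infinitely many networks with $R(g^\star)=0$, it returns every cell over every pixel contained in $D$.*

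*Proof.* If the output is $\chi$, the algorithm must return all these cells. If it did so for only finitely many networks with output $0$, then a finite correction would make it solve the problem of Theorem 5.2. Every language in EXP would then be decidable in time $2^{s^{o(1)}}$. This contradicts the time hierarchy theorem [9]. ∎

## 6 Interpretation

Theorem 3.5 shows that a full digital wavefront set need not be caused by the conservative choices in a propagation rule. It can be the true answer after $O(\log\log n)$ iterations. Corollary 5.3 shows that, in the worst case, no fast rule can guarantee even a slight improvement over marking everything in $D$. This includes rules that first evaluate the discretised network on a grid of polynomial size.

Both statements use specially chosen weights. They make no claim about trained networks and do not conflict with the experiments in [2]. Theorem 4.6, by contrast, holds for every network that satisfies its bounds. At fixed depth, it limits the edge length to a power of $\log n$.

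We do not determine the best constant in Corollary 4.7. Nor do we bound the exact wavefront set from above, since $V_n$ ignores singularities of very small amplitude or extent.

## Appendix A. Notions and results from real algebraic geometry

A set is *semialgebraic of complexity at most $K$* if it is a union of sets defined by sign conditions on a common list of at most $K$ real polynomials of degree at most $K$. The complexity of a function is that of its graph. Below, $K\ge2$, the numbers of variables and quantifiers are bounded, and the constants do not depend on the coefficients.

**(A1)** A set defined by a first-order formula from at most $K$ sets of complexity at most $K$ has complexity at most $K^C$, and so does each of its connected components. If $Z\subset\mathbb R^d\times\mathbb R$ has complexity at most $K$ and finite fibres, then $\mathbb R^d$ splits into at most $K^C$ sets over each of which $Z$ is a union of at most $K^C$ ordered graphs. These sets and graphs have complexity at most $K^C$. These are the bounds for quantifier elimination and cylindrical decomposition in fixed dimension [3, Chapters 5, 11 and 14].

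**(A2)** In a fixed rectangle, the complement of the zero set of a nonzero polynomial of degree at most $K$ has at most $CK^2$ components [3, Chapter 7]. For $r\le1$, the points of the rectangle within distance $r$ of this zero set have area at most $CK^2r$ [18].

**(A3)** Let $q$ be a polynomial of degree at most $K$ on a disc $B$ of radius $r\le1$. On the concentric disc of radius $r/2$, its derivatives of order at most $5$ are bounded by $CK^Cr^{-7}\|q\|_{L^1(B)}$. This follows from the inequalities of Markov and Nikolskii, applied in each variable on the concentric square of side $r$.
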